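# The Discrete Symmetry Groups for Which Scaled Small-Gain Tests Are Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled small-gain tests are conservative for structured time-invariant uncertainty, even when the plant is linear and time-invariant. We replace time shifts by a countable group $\Gamma$ and determine which groups cause this loss. Signals are square-summable on $\Gamma$, and the uncertainty consists of finitely many invariant linear contractions, which may be repeated. The plant is a nonlinear relation with fading interaction, meaning that distant translates of its trajectories approximately superpose. We prove that the test gives the exact worst-case gain for every such plant and block structure if and only if $\Gamma$ has no finite-index subgroup with finite commutator subgroup. For causal finite-gain networks of this kind over such a group, the worst case is approached by strictly causal time-invariant uncertainties. For static linear nearest-neighbor plants on a nonabelian free group of finite rank, robust boundedness reduces exactly to a finite linear matrix inequality.

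## 1 Introduction

Since the work of Zames [1] and Doyle [2], a basic question in robust control has been whether a failed stability test indicates a real lack of robustness. Consider the interconnection

$$
e_1=u_1+y_2,\qquad e_2=u_2+y_1,\qquad (e_1,y_1)\in G, \tag{1a}
$$

$$
y_2=\Phi e_2, \tag{1b}
$$

where $G$ is known and $\Phi$ ranges over a class $\mathcal C_\Phi$. The goal is a bound $\|y\|\le\gamma\|u\|$ that is uniform over the class.

Cyrus and Lessard [3] split the necessity question into *graph separation* and *interpolation*. For one sector constraint, they showed that both steps work for any nonlinear relation $G$, with no notion of time. Their worst-case $\Phi$ is linear, but it need not be invariant or causal. They also asked whether the approach extends to dynamic constraints such as multipliers.

There is a classical obstacle. If $\Phi$ has several time-invariant blocks, multipliers are conservative even for a constant matrix $G$ [4]. The general converse theorems avoid this by letting $\Phi$ vary in time or by adding copies of the plant. We keep the plant as it is, require $\Phi$ to have the same symmetry, and ask which symmetries cause the loss.

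**Main contribution:** Theorem 1 in Section 2 answers this question for all countable groups. Unless the group is abelian up to finite pieces (Definition 1), multipliers give the exact worst-case gain for any number of norm-bounded blocks and any nonlinear plant with fading interaction. For each remaining group, the test fails on a robustly bounded linear plant. Section 3 specializes the result to causal networks, trees, and finite networks.

### 1.1 Related work

Table 1 compares converse results for small-gain tests.

**Table 1.** Settings in which a small-gain or scaled small-gain condition is necessary. LTI means linear and time-invariant.

| Reference | Plant | Uncertainty | Blocks |
|---|---|---|---|
| Doyle [2] | LTI | LTI | at most three, not repeated |
| Megretski & Treil [5], Shamma [6] | LTI | time-varying | any number |
| Poolla & Tikku [7] | LTI | slowly time-varying | any number |
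| Bercovici et al. [8] | copies of a linear plant | mixes the copies | any number |
| Shamma [9] | nonlinear, fading memory | nonlinear, time-varying | one |
| Cyrus & Lessard [3] | any relation | linear, not invariant | one |
| Present work ($\Gamma$ not almost abelian) | nonlinear, fading interaction | linear, $\Gamma$-invariant | any number |

**Sufficient results.** With LTI blocks, the scaled test bounds the structured singular value $\mu$ from above. The bound can be strict with four blocks [4], and deciding whether the complex $\mu$ is less than one is NP-hard [10]. Spatially invariant control was developed for abelian groups in [11]. Sufficient conditions over noncommutative groups appear in [12].

**Necessary and sufficient results.** Adding distant translates to obtain convexity is the idea behind the S-procedure of [5]. It handles finitely many scalar constraints, whereas interpolation by an invariant $\Phi$ requires an operator inequality. Adding copies of the plant makes the scaled test exact [8], and does the same for Zames–Falb multipliers [13]. The nodes of our networks are coupled, so they do not form independent copies.

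**Tools.** The groups for which we prove exactness are those whose von Neumann algebra is of type $\mathrm{II}_1$ [14]. Our main lemma is related to Popa's local quantization and asymptotic freeness results [15, 16]. Those results allow arbitrary elements of the algebra. A trajectory of a nonlinear plant can be translated but cannot be scaled or filtered, so we must work with sums of group elements having equal coefficients.

### 1.2 Notation

**Signals.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\Gamma$ is a countable group with identity $1$. A signal $x\in\ell^2(\Gamma;\mathbb F^n)$ is written $\sum_g x(g)g$. Its norm is $\|x\|$ and its translate by $g$ is the product $xg$. Finitely supported scalar signals form the algebra $\mathbb C[\Gamma]$, with $g^*=g^{-1}$. For $F\subset\Gamma$, a list $g_1,\dots,g_n$ is *$F$-separated* if $g_ig_j^{-1}\notin F$ whenever $i\ne j$.

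**Invariant operators.** Let $\mathcal M$ be the algebra of bounded linear operators on $\ell^2(\Gamma)$ that commute with translations. Each acts by left convolution with its impulse response, and we identify the two. An operator has *finite range* if its impulse response is finitely supported.

The trace is $\tau(x)=x(1)$, extended to matrices by summing over the diagonal. We write $\|x\|_p=\tau(|x|^p)^{1/p}$, so that $\|x\|_2=\|x\|$. We use Hölder's inequality for these norms. We also use Kaplansky's theorem that finite-range contractions are strongly dense among invariant contractions [17].

**The center.** Let $\mathcal Z$ be the center of $\mathcal M$. Define $T(g)$ as the average of the conjugacy class of $g$ if that class is finite, and as $0$ otherwise. Extend $T$ linearly to $\mathbb C[\Gamma]$ and entrywise to matrices. It is the orthogonal projection onto class functions in $\ell^2(\Gamma)$. It satisfies $T(xy)=T(yx)$ and $\tau(xz)=\tau(T(x)z)$ for $z\in\mathcal Z$.

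When $\mathbb F=\mathbb R$, all signals, uncertainties, and multipliers have real coefficients.

## 2 Results for group-invariant systems

A *block structure* is a finite list of dimensions $(p_i,q_i,r_i)$. Arrange the scalar components of $e_2$ into $q_i\times r_i$ matrices $E_i$, and those of $y_2$ into $p_i\times r_i$ matrices $Y_i$. The class $\mathcal C_\Phi$ consists of the maps

$$
Y_i=\Phi_iE_i,\qquad \Phi_i\in\mathcal M^{p_i\times q_i}\text{ a contraction}.
$$

Thus block $i$ is invariant and is repeated $r_i$ times.

A *multiplier* is a list $D=(D_i)$ with $D_i\in\mathcal Z^{r_i\times r_i}$ and $D_i\succeq0$. For $\Gamma=\mathbb Z$, these are the usual frequency-dependent scales. Put $\|e_2\|_D^2=\sum_i\|E_iD_i^{1/2}\|^2$, and similarly for $y_2$. Define

$$
\sigma_D(e_2,y_2)=\|e_2\|_D^2-\|y_2\|_D^2,\qquad
\delta(e_2,y_2)=\max_{0\preceq D\preceq I}\bigl(-\sigma_D(e_2,y_2)\bigr).
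$$

The function $\delta$ is continuous and nonnegative. It measures the violation of the constraints $\sigma_D\ge0$.

**Definition 1.** The group $\Gamma$ is *almost abelian* if it has a finite-index subgroup $H$ whose commutator subgroup is finite.

If $\Gamma$ is finitely generated, this means that it has an abelian subgroup of finite index. Indeed, each of the finitely many generators of $H$ then has a finite-index centralizer. The lattices $\mathbb Z^n$ are almost abelian. Nonabelian free groups and the integer Heisenberg group are not.

**Definition 2.** A relation $G$ has *fading interaction* if the following holds. For every finite list $v_1,\dots,v_n\in G$, with repetitions allowed, and every $\varepsilon>0$, there is a finite $F\subset\Gamma$ such that $\sum_jv_jg_j$ is within distance $\varepsilon$ of $G$ for all $F$-separated $g_1,\dots,g_n$.

The case $n=1$ says that the closure of $G$ is invariant. Every invariant linear relation has fading interaction. So does every *local rule*

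$$
(Gx)(g)=f\bigl((x(hg))_{h\in S}\bigr),\qquad S\subset\Gamma\text{ finite},\quad |f(v)|\le L|v|. \tag{2}
$$

For such a rule, truncating the input shows that finitely supported pairs are dense in the graph, and their distant translates superpose exactly. The property also passes to maps $G$ that, for every $\varepsilon>0$, satisfy $\|Gx-G_\varepsilon x\|\le\varepsilon\|x\|$ for some local rule $G_\varepsilon$.

Let $\mathcal B$ be the set of signal tuples $\xi=(u,y,e)$ that satisfy (1a).

> **Theorem 1.** Let $\Gamma$ be a countable group, let $G$ have fading interaction, and fix a block structure and $\gamma\ge0$. Consider these statements.
>
> **(i)** For every $\gamma'>\gamma$, there is a multiplier $D$ such that
> $$\|y\|^2+\sigma_D(e_2,y_2)\le\gamma'^2\|u\|^2\quad\text{on }\mathcal B. \tag{3}$$
>
> **(ii)** Every tuple in $\mathcal B$ satisfies
> $$\|y\|\le\gamma\|u\|+(1+\gamma)\sqrt{\delta(e_2,y_2)}. \tag{4}$$
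>
> **(iii)** For every $\Phi\in\mathcal C_\Phi$, every square-summable solution of (1) satisfies $\|y\|\le\gamma\|u\|$.
>
> If $\Gamma$ is not almost abelian, the three statements are equivalent.
>
> If $\Gamma$ is almost abelian, there are a block structure and a real linear finite-range $G$ for which (iii) holds for some $\gamma$, while (i) holds for no $\gamma$.

The division into three statements follows [3]. The step (ii)$\Rightarrow$(i) is graph separation, and the step (iii)$\Rightarrow$(ii) is interpolation. If only boundedness is of interest, the test takes a familiar form.

**Corollary 2.** Suppose $\Gamma$ is not almost abelian and $G$ has fading interaction. Then (iii) holds for some $\gamma$ if and only if there are a multiplier $D\succeq I$ and $\rho\in[0,1)$ such that
$$\|y_1\|_D\le\rho\|e_1\|_D\quad\text{for all }(e_1,y_1)\in G.$$

*Proof.* Setting $u=0$ in (3) gives $\|y_1\|_{D+I}^2\le\|e_1\|_{D+I}^2-2\|e_1\|^2$. Since $D$ is bounded, $D+I$ has the required property. Conversely, $\|\cdot\|_D$ is equivalent to $\|\cdot\|$, and every $\Phi\in\mathcal C_\Phi$ is a contraction for it (Section 2.1). The triangle inequality applied to (1) then gives a uniform bound. ∎

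**Remark.** Suppose $\Gamma$ is nontrivial and every conjugacy class other than $\{1\}$ is infinite. Such groups are called *ICC*, and they include the nonabelian free groups. They are not almost abelian, because the subgroup $H$ in Definition 1 consists of elements with finite classes. Here $\mathcal Z$ contains only scalars, so the multipliers are constant.

If no block is repeated, constant multipliers are valid for all blocks of gain at most one. For a plant with fading interaction on an ICC group, invariant linear blocks therefore produce the same worst-case gain as arbitrary nonlinear, noninvariant blocks.

### 2.1 Proof of sufficiency for Theorem 1

If $Y_i=\Phi_iE_i$, then $Y_iD_i^{1/2}=\Phi_i(E_iD_i^{1/2})$. Hence $\sigma_D(e_2,y_2)\ge0$, and (3) gives $\|y\|\le\gamma'\|u\|$. Letting $\gamma'\downarrow\gamma$ proves (i)$\Rightarrow$(iii) for every group. ∎

### 2.2 Necessity of graph separation in Theorem 1

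A *mean* is a positive linear functional on the bounded functions on $\Gamma$ that sends the constant function $1$ to $1$. The assumption on the group enters only through the next lemma, which is proved in Appendix A.1.

**Lemma 3 (generic elements).** If $\Gamma$ is not almost abelian, there is a mean $\mathbb E_g$ such that, for all $x,y\in\mathbb C[\Gamma]$,

$$\mathbb E_g\|T(gx)\|=0, \tag{5a}$$
$$\mathbb E_g\,\tau(gxg^{-1}y)=\tau(T(x)T(y)), \tag{5b}$$
$$\mathbb E_g\,\tau(gxgy)=0. \tag{5c}$$

By (5a), finite sets have mean zero. The mean is not claimed to be translation invariant.

We now prove (ii)$\Rightarrow$(i). Fix $\gamma'>\gamma$ and set $\kappa=(1+\gamma)^2\gamma'^2/(\gamma'^2-\gamma^2)$. Cauchy–Schwarz applied to (4) gives $\|y\|^2\le\gamma'^2\|u\|^2+\kappa\delta(e_2,y_2)$. Define

$$Q_D(\xi)=\|y\|^2-\gamma'^2\|u\|^2+\sigma_D(e_2,y_2),\qquad \mathcal D=\{D:0\preceq D\preceq\kappa I\}.$$

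The preceding inequality reads

$$\min_{D\in\mathcal D}Q_D(\xi)\le0\quad\text{for every }\xi\in\mathcal B. \tag{6}$$

We must find one $D$ that works for all $\xi$.

Suppose there is none. The set $\mathcal D$ is convex and compact in the weak operator topology, and $Q_D(\xi)$ is affine and continuous in $D$. So there are $\xi_1,\dots,\xi_n\in\mathcal B$ with $\max_jQ_D(\xi_j)>0$ for every $D\in\mathcal D$.

Strictly separate the compact convex set $\{(Q_D(\xi_j))_j:D\in\mathcal D\}$ from the nonpositive orthant. The separating weights are nonnegative. After a small perturbation and scaling, they are integers. By repeating tuples, we may therefore assume

$$\sum_jQ_D(\xi_j)\ge c>0\quad\text{for all }D\in\mathcal D.$$

Consider $\xi=\sum_j\xi_jg_j$. Since $D$ is central, $Q_D(\xi)$ equals $\sum_jQ_D(\xi_j)$ plus finitely many cross terms. Each has the form $\langle vg_i,v'g_jz\rangle$ with $i<j$, or its conjugate. Here $v,v'$ are fixed scalar signals and $z$ ranges over a bounded subset of $\mathcal Z$.

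If $v,v'$ are finitely supported, then
$$|\langle vg_i,v'g_jz\rangle|\le\|T(g_jg_i^{-1}v^*v')\|\,\|z\|.$$
By (5a), the supremum of the left side over $z$ has mean zero in $g_j$. Approximation extends this to all $v,v'$.

We can thus choose $g_1,g_2,\dots$ in turn so that all cross terms are arbitrarily small, uniformly in $D$. At the same time, we can make the list $F$-separated for any prescribed finite $F$.

The set $\mathcal B$ inherits the property in Definition 2, because it is parametrized linearly by $(e_1,y_1)\in G$ and the free signals $u_2,y_2$. Hence $\xi$ can be made arbitrarily close to some $\xi'\in\mathcal B$, while $\|\xi\|\le\sum_j\|\xi_j\|$. We obtain $Q_D(\xi')\ge c/2$ for all $D\in\mathcal D$, which contradicts (6). ∎

### 2.3 Necessity of interpolation in Theorem 1

We begin with an approximate form of Douglas's factorization lemma [18]. It holds for every group.

**Lemma 4 (approximate interpolation).** Let $E,Y,R$ be matrices over $\mathcal M$ with $R\succeq0$ and $Y^*Y\preceq E^*E+R$. There is an invariant contraction $\Phi$ with $\|Y-\Phi E\|^2\le\tau(R)$. It can be chosen real if $E$ and $Y$ are real.

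*Proof.* The map $(Ev,R^{1/2}v)\mapsto Yv$ is a well-defined contraction that commutes with translations. Extend it by continuity, and then by zero on the orthogonal complement of its domain. This gives an invariant contraction $[\Phi\ \ \Psi]$ with $Y=\Phi E+\Psi R^{1/2}$, and $\|\Psi R^{1/2}\|^2\le\tau(R)$. For real data, average $\Phi$ with its coefficientwise conjugate. ∎

Interpolation is therefore governed by the operator $X=E^*E-Y^*Y$, whereas multipliers see only $T(X)$. Superposing translates replaces $X$ by $a^*Xa$, where $a$ is a sum of group elements. The main lemma says that well-placed translates remove the difference between $X$ and $T(X)$.

**Lemma 5 (placement of translates).** Suppose $\Gamma$ is not almost abelian. Let $x_1,\dots,x_n\in\mathbb C[\Gamma]$ satisfy $T(x_j)=0$, and let $\eta>0$. There is an integer $K$ such that, for every finite $F\subset\Gamma$, some $F$-separated list $w_1,\dots,w_K$ satisfies

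$$\sum_j\|a^*x_ja\|_1<\eta,\qquad\text{where }a=K^{-1/2}(w_1+\dots+w_K).$$

The proof is in Appendix A.2. We will use the fact that $K$ does not depend on $F$.

Assume (iii). For $\xi\in\mathcal B$ and $\Phi\in\mathcal C_\Phi$, subtract the residual $y_2-\Phi e_2$ from $y_2$ and add it to $u_1$. The result solves (1). Therefore

$$\|y\|\le\gamma\|u\|+(1+\gamma)\|y_2-\Phi e_2\|\quad\text{for all }\xi\in\mathcal B,\ \Phi\in\mathcal C_\Phi. \tag{7}$$

Fix $\xi\in\mathcal B$ and $\eta>0$. Choose finitely supported $\tilde e_2,\tilde y_2$ within distance $\eta$ of $e_2,y_2$, with $\delta(\tilde e_2,\tilde y_2)\le\delta(e_2,y_2)+\eta$. Let
$$X_i=\tilde E_i^*\tilde E_i-\tilde Y_i^*\tilde Y_i,$$
and let $Z_i\succeq0$ be the negative part of $T(X_i)$. Since $\sigma_D(\tilde e_2,\tilde y_2)=\sum_i\tau(D_iT(X_i))$, we have $\delta(\tilde e_2,\tilde y_2)=\sum_i\tau(Z_i)$.

Apply Lemma 5 to the entries of the matrices $X_i-T(X_i)$. Let $F$ run through finite sets increasing to $\Gamma$, and take all limits below along this sequence. Because $K$ is fixed and distant translates are asymptotically orthogonal,

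$$\|va\|\to\|v\|\quad\text{for every fixed signal }v. \tag{8}$$

Define
$$R_i=a^*Z_ia+\bigl|a^*(X_i-T(X_i))a\bigr|.$$
Then $R_i\succeq0$ and $a^*X_ia+R_i\succeq0$. By (8), $\tau(a^*Z_ia)=\|Z_i^{1/2}a\|^2\to\tau(Z_i)$. Hence $\limsup\sum_i\tau(R_i)\le\delta(e_2,y_2)+2\eta$.

Apply Lemma 4 to $\tilde E_ia$, $\tilde Y_ia$, and $R_i$. Together with (8), this gives $\Phi\in\mathcal C_\Phi$, depending on $F$, such that

$$\limsup\|y_2a-\Phi e_2a\|\le\sqrt{\delta(e_2,y_2)+2\eta}+2\eta.$$

By fading interaction, the distance from $\sqrt K\,\xi a=\sum_j\xi w_j$ to $\mathcal B$ tends to zero. Both sides of (7) are homogeneous and Lipschitz in the tuple, uniformly in $\Phi$. So (7) holds for $\xi a$ up to a vanishing error. Passing to the limit with (8), and then letting $\eta\to0$, proves (4). ∎

### 2.4 Failure for almost abelian groups

Let $H$ be as in Definition 1. After intersecting its conjugates, we may assume it is normal, of index $d$. Its commutator subgroup $N$ is then finite and normal in $\Gamma$. Thus $P=|N|^{-1}\sum_{g\in N}g$ is a central projection.

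Work with complex signals, which include the real ones. The range of $P$ is isomorphic to $\ell^2(\Gamma/N)\cong\ell^2(H/N;\mathbb C^d)$. Under the Fourier transform of the abelian group $H/N$, every contraction in $\mathcal M$ acts on this range as multiplication by a field of $d\times d$ contractions.

Let $n=2d+1$. Use scalar, nonrepeated blocks indexed by $\alpha=(i,j,\pm)$, where $i\ne j$ lie in $\{1,\dots,n\}$. Define real isometries $U,V$ by

$$(Vv)_\alpha=\frac{v_i}{\sqrt{2(n-1)}},\qquad (Uv)_\alpha=\frac{v_i\pm v_j}{2\sqrt{n-1}}.$$

Let $\Delta$ be block diagonal with $d\times d$ contractions as blocks. Suppose $x=\Delta UV^{\mathsf T}x$, where the components of $x$ lie in $\mathbb C^d$, and put $v=V^{\mathsf T}x$. Then $\|x\|\le\|v\|\le\|x\|$. Equality forces $x=Vv$ and $|x_\alpha|=|(Uv)_\alpha|$ for every $\alpha$.

This gives $2|v_i|^2=|v_i\pm v_j|^2$ for all $i\ne j$. The $v_i$ are therefore $2d+1$ mutually orthogonal vectors of equal length in $\mathbb R^{2d}$. They must vanish, so $x=0$.

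By compactness, there is $\rho>1$ such that $(I-\rho\Delta UV^{\mathsf T})^{-1}$ is bounded uniformly in $\Delta$. Take $G=\rho UV^{\mathsf T}P$. Since $G$ vanishes on the range of $1-P$, the operators $(I-\Phi G)^{-1}$ are uniformly bounded. So (iii) holds for some $\gamma$.

On the other hand, (3) with $u=0$ would give $\sigma_D(Gx,x)<0$ for all $x\ne0$. Let $x_j$ be column $j$ of $V$ multiplied by the signal $P$. Every row of $U$ and $V$ has squared length $1/(2(n-1))$, so

$$\sum_j\sigma_D(Gx_j,x_j)=\frac{\rho^2-1}{2(n-1)}\sum_\alpha\tau(D_\alpha P)\ge0.$$

Hence no multiplier satisfies (3), whatever the value of $\gamma'$. This completes the proof of Theorem 1. ∎

## 3 Specialization to networks

**Causality and stability.** Let $\Gamma=\mathbb Z\times\Lambda$, where $\mathbb Z$ is time and the countable group $\Lambda$ indexes the nodes. The *extended space* consists of sequences with values in $\ell^2(\Lambda;\mathbb F^n)$ that vanish before some time. Let $G$ be causal on this space, with $\|Gx\|\le L\|x\|$ for square-summable $x$. If $\Phi$ is strictly causal, recursion in time shows that (1) has a unique solution, which depends causally on $u$.

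**Theorem 6.** Suppose $\Lambda$ is not almost abelian, $G$ is causal with finite gain, and its square-summable input-output pairs have fading interaction. The following are equivalent.

1. Statement (i) of Theorem 1 holds.
2. For every strictly causal $\Phi\in\mathcal C_\Phi$, each square-summable $u$ in the extended space produces a square-summable $y$ with $\|y\|\le\gamma\|u\|$.
3. Item 2 holds for those strictly causal $\Phi\in\mathcal C_\Phi$ that have finite range in space and time.

If $\Lambda$ is ICC, the multipliers are functions of temporal frequency alone and act separately and identically at each node.

*Proof.* For $1\Rightarrow2$, we use the homotopy argument of [19]. By Section 2.1, it is enough to show that solutions are square-summable. This holds for $\theta\Phi$ at $\theta=0$. Suppose it holds at some $\theta\in[0,1]$.

A solution for $\theta'\Phi$ gives a solution for $\theta\Phi$ with the same $e$ and with $u_1$ replaced by $u_1+(\theta'-\theta)\Phi e_2$. Writing $P_t$ for truncation after time $t$, causality gives

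$$\|P_te_2\|\le(1+\gamma)\bigl(\|u\|+|\theta'-\theta|\,\|P_te_2\|\bigr).$$

Solutions are thus square-summable whenever $|\theta'-\theta|\le1/(2+2\gamma)$. Finitely many steps reach $\theta=1$.

The implication $2\Rightarrow3$ is immediate. Assume item 3. Then (7) holds for finite-range strictly causal $\Phi$. This follows as before when $u_2$ vanishes in the far past, and by continuity for all $u_2$.

Let $\xi$ be a square-summable solution of (1) for an arbitrary member of $\mathcal C_\Phi$, and let $\eta>0$. Kaplansky's theorem gives a finite-range $\Psi\in\mathcal C_\Phi$ with $\|y_2-\Psi e_2\|\le\eta$. Let $\zeta$ be the unit delay, which is central, and set

$$c=\sum_{j=1}^n\zeta^{j\ell},\qquad\Phi=\zeta^\ell\Psi.$$

For large $\ell$, this $\Phi$ is strictly causal, and

$$y_2c-\Phi e_2c=(y_2-\Psi e_2)c+\Psi e_2\bigl(\zeta^\ell-\zeta^{(n+1)\ell}\bigr).$$

As $\ell\to\infty$, the distance from $\xi c$ to $\mathcal B$ tends to zero. Applying (7) and dividing by $\sqrt n$ gives
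$$\|y\|\le\gamma\|u\|+(1+\gamma)\bigl(\eta+2\|e_2\|/\sqrt n\bigr).$$
Letting $n\to\infty$ and $\eta\to0$ proves (iii). The group $\Gamma$ is not almost abelian, since that property passes to subgroups. Theorem 1 now gives (i).

If $\Lambda$ is ICC, only elements of $\mathbb Z\times\{1\}$ have finite classes. Central impulse responses are therefore supported there. ∎

**Trees.** Let $\Gamma$ be free of finite rank at least two, and let $S$ consist of the generators and their inverses. The Cayley graph is a tree. Consider a linear nearest-neighbor plant $G=G_0+\sum_{h\in S}G_hh$.

Multipliers are constant here. Let $D_e,D_y$ be the matrices, linear in $D$, that represent $\|e_2\|_D^2$ and $\|y_2\|_D^2$. Define $A_0$ and $A_h$, also linear in $D$, by

$$A=\begin{bmatrix}D_y&G^*D_e\\ D_eG&D_e\end{bmatrix}=A_0+\sum_{h\in S}A_hh.$$

**Corollary 7.** For this plant, (iii) holds for some $\gamma$ if and only if there are constant $D\succ0$ and $W_h\succ0$ such that

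$$A_0\succ\sum_{h\in S}A_h^*W_h^{-1}A_h,\qquad
A_0-W_k\succ\sum_{h\ne k^{-1}}A_h^*W_h^{-1}A_h\quad(k\in S). \tag{9}$$

*Proof.* By Corollary 2, robust boundedness is equivalent to $A\succeq2\varepsilon I$ for some $D$ and $\varepsilon>0$. Root the tree at $1$. On the edge from a vertex $g$ to its child $hg$,

$$2\operatorname{Re}x(hg)^*A_hx(g)\ge-x(hg)^*W_hx(hg)-x(g)^*A_h^*W_h^{-1}A_hx(g).$$

Summing over the edges shows that (9) makes $A$ uniformly positive.

Conversely, compress $A-\varepsilon I$ to the subtree rooted at $k$, and let $W_k\succeq\varepsilon I$ be its Schur complement onto that root. Eliminating the child subtrees gives
$$W_k=A_0-\varepsilon I-\sum_{h\ne k^{-1}}A_h^*W_h^{-1}A_h.$$
The same elimination at $1$ gives the first inequality in (9). ∎

This elimination is standard, and related norm formulas appear in [20]. By Schur complements, (9) is a linear matrix inequality of polynomial size. For $\Gamma=\mathbb Z$, the same robustness question with a constant complex $G$ asks whether $\mu(G)<1$, which is NP-hard [10].

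**Finite networks.** A local rule (2) also defines a plant on every quotient of $\Gamma$. A gain bound that is independent of the network size then forces a multiplier.

**Corollary 8.** Let $G$ be a local rule on a group $\Gamma$ that is not almost abelian. Let $\Gamma_n=\Gamma/N_n$ be finite quotients such that each $g\ne1$ lies in only finitely many $N_n$. If (iii) holds on every $\Gamma_n$ with the same $\gamma$, then (i) holds on $\Gamma$.

*Proof.* Take a finitely supported $\xi\in\mathcal B$. Let $X_i=E_i^*E_i-Y_i^*Y_i$, with negative part $X_i^-$. For large $n$, the tuple projects to a solution of (1a) on $\Gamma_n$ with the same norms.

Each moment $\tau(X_i^j)$ is eventually unchanged by the projection, and the projected operators are uniformly bounded. By polynomial approximation, the traces of their negative parts converge to $\tau(X_i^-)$. Lemma 4 and (7), applied on $\Gamma_n$, give in the limit

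$$\|y\|\le\gamma\|u\|+(1+\gamma)\Bigl(\sum_i\tau(X_i^-)\Bigr)^{1/2}.$$

For any $\Phi\in\mathcal C_\Phi$ on $\Gamma$, we have $X_i\succeq(\Phi_iE_i)^*\Phi_iE_i-Y_i^*Y_i$. Hence
$$\tau(X_i^-)\le\|Y_i-\Phi_iE_i\|\bigl(\|Y_i\|+\|E_i\|\bigr).$$
Every square-summable solution of (1) is a limit of finitely supported tuples in $\mathcal B$. So (iii) holds on $\Gamma$, and Theorem 1 applies. ∎

## 4 Conclusion

For plants with fading interaction and invariant norm-bounded blocks, the scaled small-gain test can be conservative only when the symmetry group is almost abelian. For every other countable group it gives the exact worst-case gain, even though the plant may be nonlinear and the uncertainty is linear and invariant.

The results concern bounds that are uniform over the uncertainty class. The proof does not bound the range that an uncertainty needs in order to come within a given tolerance of the worst case. Such a bound would show how large a finite network must be before the effect appears.

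## A Proofs of the group-theoretic lemmas

### A.1 Proof of Lemma 3

It suffices to treat $x,y\in\Gamma$. Let $\lambda$ be a symmetric probability measure with support $\Gamma$, and put $\lambda_n=n^{-1}\sum_{j=1}^n\lambda^{*j}$. Let $\mathbb E_g$ be a weak-* cluster point of these averages.

For a unitary representation $\pi$, the fixed vectors of $\pi(\lambda)$ are the invariant vectors. By the mean ergodic theorem, $\pi(\lambda_n)$ converges strongly to the projection $\Pi$ onto them. Applying this to conjugation on $\ell^2(\Gamma)$ gives (5b).

**Proof of (5a).** We adapt an argument of P. M. Neumann on commuting probabilities [21]; see also [22]. Let $\varphi(g)=\|T(g)\|^2$, the reciprocal of the size of the class of $g$. By (5b),
$$\varphi(g)=\mathbb E_h\,\mathbf 1[hg=gh].$$
This is a mean of indicator functions of subgroups, so it is positive definite. Write $\varphi(g)=\langle\psi,\pi(g)\psi\rangle$ for a unitary representation $\pi$, and put $c=\|\Pi\psi\|^2$.

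Suppose $c>0$. Fix an integer $n>2/c$ and let $B=\{g:\varphi(g)\ge c/2\}$, a symmetric set containing $1$. For any $g_1,\dots,g_n$,

$$\sum_{i,j}\varphi(g_i^{-1}g_j)=\Bigl\|\sum_j\pi(g_j)\psi\Bigr\|^2\ge cn^2.$$

Thus $g_i^{-1}g_j\in B$ for some $i\ne j$. It follows that the subgroup $H$ generated by $B$ has finite index.

It also follows that each element of $H$ is a product of at most $2n$ elements of $B$. Otherwise, the prefixes of lengths $0,2,\dots,2n-2$ of a shortest word would contradict the property just proved. Conjugacy classes in $H$ therefore have size at most $(2/c)^{2n}$.

By a theorem of B. H. Neumann [23], a group with uniformly bounded conjugacy classes has finite commutator subgroup. This makes $\Gamma$ almost abelian, a contradiction. Hence $\Pi\psi=0$ and $\mathbb E_g\varphi(gx)=0$. Cauchy–Schwarz gives (5a).

**Proof of (5c).** The total variation norm of $\lambda*\lambda_n-\lambda_n$ is at most $2/n$. So the mean is unchanged by left convolution with $\lambda$, and hence with any $\lambda_n$. This gives

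$$\mathbb E_g\tau(gxgy)=\mathbb E_g\tau(v_g\,gy),\qquad v_g=\sum_h\lambda_n(h)\,hgxh.$$

We have $|\tau(v_g\,gy)|\le\|v_g\|$. By (5b),

$$
\begin{aligned}
\mathbb E_g\|v_g\|^2
&=\sum_{h,k}\lambda_n(h)\lambda_n(k)\,\mathbb E_g\tau\bigl(g^{-1}(k^{-1}h)g\,(xhk^{-1}x^{-1})\bigr)\\
&=\sum_{h,k}\lambda_n(h)\lambda_n(k)\,\tau\bigl(T(k^{-1}h)^2\bigr)\\
&\le\sum_{h,k}\lambda_n(h)\lambda_n(k)\,\varphi(k^{-1}h)=\|\pi(\lambda_n)\psi\|^2.
\end{aligned}
$$

The last expression tends to zero as $n\to\infty$, which proves (5c). ∎

### A.2 Proof of Lemma 5

For integers $m,N$, introduce variables $g_{lj}\in\Gamma$ with $1\le l\le m$ and $1\le j\le N$. Set

$$a_l=N^{-1/2}\sum_{j=1}^Ng_{lj},\qquad a=a_1\cdots a_m,\qquad b=aa^*.$$

Then $a$ has the required form, with $K=N^m$ terms. Let $\mathbb E$ apply the mean of Lemma 3 to each variable in a fixed order. This functional is positive and normalized. We never interchange the order of the means.

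**Variables that occur once.** Let $W$ be a word in the variables, their inverses, and constants from $\Gamma$. Suppose some variable $g$ occurs exactly once. With the other variables fixed, $\tau(W)$ is the indicator of a single value of $g$.

After applying the means that precede the mean in $g$, we obtain a nonnegative function of $g$ whose finite sums are at most one. It vanishes at infinity, so its mean is zero. Thus

$$\mathbb E\tau(W)=0. \tag{10}$$

If $w,w'$ are formally distinct terms of $a$, some variable occurs once in $ww'^{-1}$. So for every finite $F$, the set of choices that are not $F$-separated has mean zero. It remains to choose $m,N$ such that $\sum_j\mathbb E\|a^*x_ja\|_1<\eta$.

**Moments.** Let $C_p$ be the number of noncrossing pairings of the letters of $(a_1\cdots a_ma_m^*\cdots a_1^*)^p$ that match each $a_l$ with an $a_l^*$. We claim that, for $x\in\mathbb C[\Gamma]$ with $T(x)=0$ and integers $p,q\ge0$,

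$$\mathbb E\tau(b^p)\to C_p,\qquad
\mathbb E\tau(b^pxb^qx^*)\to C_pC_q\|x\|^2\qquad(N\to\infty). \tag{11}$$

The proof follows the moment proof of the free central limit theorem [24]. Expand $\tau(b^pxb^qy)$ for $x,y\in\Gamma$. Each term has $2\ell$ variable letters and weight $N^{-\ell}$, where $\ell=m(p+q)$.

Terms in which a variable occurs once vanish by (10). Among the rest, only $O(N^{\ell-1})$ contain a variable more than twice. The remaining terms define pairings of letters with the same index $l$, and each such pairing arises $(1+o(1))N^\ell$ times.

To evaluate a paired term, consider more generally $\tau(T(W_1)\cdots T(W_r))$, where each variable occurs twice in total. There are three cases for the next variable $g$ to be averaged.

- Its occurrences lie in different words. The mean is zero by (5a), because the other factors have operator norm at most one.
- They lie in one word and have equal exponents. The mean is zero by (5c) or its adjoint, since the other factors form an element of $\mathbb C[\Gamma]$.
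- They lie in one word that is cyclically of the form $gW'g^{-1}W''$. By (5b), averaging replaces that factor by $T(W')T(W'')$.

Draw the original word around a disc and join paired letters by chords. The third case cuts the disc along a chord. If two chords cross, cutting one separates the ends of the other, and the term later vanishes by the first case. Whatever the order of averaging, only noncrossing pairings with opposite exponents survive.

A surviving term equals $\tau(xy)$ if no chord joins $b^p$ to $b^q$, because $x$ and $y$ then remain in one region. Otherwise it equals $\tau(T(x)T(y))$. Extending bilinearly in $x,y$ proves (11).

**The limiting law.** The $C_p$ are the Fuss–Catalan numbers. They are the moments of a compactly supported probability measure $\nu_m$ on $[0,\infty)$ with mean one. Their generating function satisfies $C(z)=1+zC(z)^{m+1}$ [24, 25].

Since $C(z)=\int(1-zt)^{-1}d\nu_m(t)$, this identity continues analytically along the negative axis. Hence $\beta_m=C(-1)\in(0,1)$ satisfies $\beta_m+\beta_m^{m+1}=1$, and so $\beta_m\to1$. By Hölder's inequality,

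$$I_m:=\int t^{2/3}d\nu_m
\le\Bigl(\int\frac{t}{1+t}\,d\nu_m\Bigr)^{1/3}\Bigl(\int(1+t)\,d\nu_m\Bigr)^{2/3}
=2^{2/3}(1-\beta_m)^{1/3}.$$

Thus $I_m\to0$.

**The trace-norm estimate.** Left and right multiplication by $b$ are commuting positive operators on $\ell^2(\Gamma)$, with norms at most $N^m$. Apply $\mathbb E$ to the integrals of continuous functions against their joint spectral measure at the vector $x$. This defines a positive measure on $[0,N^m]^2$ with moments $\mathbb E\tau(b^pxb^qx^*)$.

By (11), these moments converge to those of the compactly supported measure $\|x\|^2\,\nu_m\otimes\nu_m$. The method of moments gives convergence of integrals of continuous functions of polynomial growth. The same argument applies to the spectral measure of $b$. Therefore

$$\mathbb E\tau(b^{2/3})\to I_m,\qquad
\mathbb E\tau(b^{2/3}xb^{2/3}x^*)\to I_m^2\|x\|^2.$$

Polar decomposition of $a$ and Hölder's inequality give

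$$
\|a^*xa\|_1\le\|b^{1/2}xb^{1/2}\|_1
\le\|b^{1/6}\|_4^2\,\|b^{1/3}xb^{1/3}\|_2
=\tau(b^{2/3})^{1/2}\,\tau(b^{2/3}xb^{2/3}x^*)^{1/2}.
$$

Cauchy–Schwarz for $\mathbb E$ now yields

$$\limsup_{N\to\infty}\mathbb E\|a^*xa\|_1\le I_m^{3/2}\|x\|.$$

Choose $m$ and then $N$ so that $\sum_j\mathbb E\|a^*x_ja\|_1<\eta$. These choices do not involve $F$. Since the lists that are not $F$-separated have mean zero, some $F$-separated list satisfies the required bound. ∎
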